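# Converse theorems for fictitious play in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play is known to converge in all networks of zero-sum games and in all networks of exact potential games. This paper proves converses. A two-person game with a unique completely mixed equilibrium has the fictitious-play property on every weighted bipartite network if and only if it is strategically zero-sum or a weighted potential game. More generally, any regular equilibrium on whose support the game is of neither kind gives rise to a Shapley polygon, in a network arbitrarily close to uniform matching. When players also have private costs, we classify all families of bilateral games on a common strategy set, with no assumption on their equilibria. Exactly one further class, of rank one, guarantees convergence. We also determine the families that admit a network in which discrete-time fictitious play fails robustly, from every initial history and under every tie-breaking rule.

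*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play; Networks; Zero-sum games; Potential games; Shapley polygons

## 1. Introduction

Under fictitious play (Brown, 1951), each player optimizes against the frequencies with which her opponents have used their strategies so far. These frequencies approach equilibrium in two-person zero-sum games (Robinson, 1951) and in weighted potential games (Monderer and Shapley, 1996b). In general they need not (Shapley, 1964). Further sufficient conditions and further counterexamples have accumulated since, but necessary conditions are scarce.

Ewerhart and Valkanova (2020) showed that zero-sum games and exact potential games have a stronger property. They can be placed on the edges of any graph, and fictitious play still converges. Their examples show that some natural relaxations destroy this property. The present paper asks which bilateral games have it.

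Our first main result concerns the plainest model of local interaction. One game is played on all edges, and each player uses the same strategy against all her neighbors. Take any regular equilibrium of the game and restrict the game to its support. Unless the restriction is strategically zero-sum or a weighted potential game, fictitious play cycles on some network (Proposition 1). For games with a unique completely mixed equilibrium, the two classical conditions are therefore necessary as well as sufficient. Moreover, almost every game that has an equilibrium using three or more strategies of a player fails on some network.

The proof reverses the usual order of analysis. We first prescribe a periodic behavior for each player, and then solve for a network that makes all these behaviors optimal. Because each edge has the same weight for both endpoints, this is a linear feasibility problem. A dual certificate for its static part turns out to consist of generators of Markov chains, and a trace formula involving hitting times forces the game to be a weighted potential game. The remaining part of the problem is obstructed only by zero-sum games.

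We then give players private costs, as in models of conflict, and let the edges carry any games from a given family. Here the classification needs no hypothesis on equilibria. Fictitious play converges in all networks exactly when the family is of potential type, of zero-sum type, or of a monotone rank-one type (Proposition 2). Apart from these, a limiting case of the third, and families with strategic complements, every family admits a network in which *no* discrete-time fictitious play converges. This failure survives perturbations of all payoffs (Proposition 3).

*Related literature.* The closest work is Ewerhart and Valkanova (2020), which extends Sela's (1999) results for stars. Convergence is also known for nondegenerate games in which one of two players has two strategies (Miyasawa, 1961; Berger, 2005) and for dominance solvable games (Milgrom and Roberts, 1991). Cycles in particular games were found by Jordan (1993), Gaunersdorfer and Hofbauer (1995), and Foster and Young (1998). Ghosh (2026, Theorem 4.3) characterizes the stakes and adjustment speeds for which best-response dynamics converge in networks of concave conflicts. There the edges are assumed to be conflicts, whereas here they are arbitrary.

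For two players, Krishna and Sjöström (1998) showed that continuous-time fictitious play almost never converges cyclically to an equilibrium with more than two strategies per player. Hofbauer (1995) conjectured that a stable isolated completely mixed equilibrium requires a game equivalent to a zero-sum game. These statements concern the stability of one equilibrium and leave play free to converge to another. Proposition 1 concerns the whole equilibrium set and identifies the exceptional games exactly. It uses many players, and does not settle Hofbauer's conjecture.

Mixing zero-sum and coordination edges makes equilibria hard to compute (Cai and Daskalakis, 2011; Anagnostides et al., 2026; Bernasconi et al., 2026). Hardness does not explain Proposition 1, since in those networks an equilibrium is obtained by copying one of the bilateral game (cf. Dyer and Mohanaraj, 2011). Classifying families of local interactions follows the model of Schaefer (1978), and our use of duality is in the spirit of multiplier methods in control theory (Megretski and Rantzer, 1997). Other borrowed ideas are credited where they occur.

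Section 2 sets up the model. Section 3 treats networks of a single game, Section 4 networks with private costs, and Section 5 failure from every initial history. Section 6 concludes. The appendices contain cited results, details on two examples, and the proof of a structural lemma.

## 2. Preliminaries

### 2.1. Network games

For a finite set $S$, let $T(S)$ be the space of vectors in $\mathbb R^S$ with coordinate sum zero. A strategy $s$ is identified with the unit vector $\delta_s$. In a two-person game $G=(A,B)$ with strategy sets $S$ and $S'$, the row player receives $A(s,r)$ and the column player receives $B(r,s)$. Both functions are extended bilinearly. A payoff function vanishes on $T(S)\times T(S')$ exactly when it has the form $a(s)+b(r)$.

**Definition 1.** The game $G$ is *reciprocal with factor* $\kappa\neq0$ if $B(y,x)=\kappa A(x,y)$ for all $x\in T(S)$ and $y\in T(S')$.

Positive factors give the weighted potential games, and $\kappa=1$ gives the exact potential games (Monderer and Shapley, 1996a). Negative factors give the strategically zero-sum games (Moulin and Vial, 1978). The case $\kappa=-1$ corresponds to the conflicts with homogeneous valuations of Ewerhart and Valkanova (2020).

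In a *network game*, the players are the nodes of a finite simple graph, and each has a finite strategy set. Each edge $\{i,j\}$ carries a game $(A_{ij},A_{ji})$ and a weight $w_{ij}=w_{ji}>0$. Player $i$ has neighbors $N(i)$ and a cost function $c_i$, and receives
$$u_i(x)=\sum_{j\in N(i)}w_{ij}A_{ij}(x_i,x_j)-c_i(x_i).$$

### 2.2. Fictitious play

A *discrete-time fictitious play* (DTFP) is a sequence $y(0),y(1),\dots$ of pure profiles with the following property. From some stage $t^*\ge1$ on, each $y_i(t)$ is a best response to the *beliefs* $\frac1t\sum_{t'<t}\delta_{y_j(t')}$, $j\neq i$. A *continuous-time fictitious play* (CTFP) is a measurable path $m$ of mixed profiles such that, for all $\tau\geq1$, each $m_i(\tau)$ is a best response to the beliefs $\frac1\tau\int_0^\tau m_j$.

A fictitious play *converges* if all accumulation points of its beliefs are Nash equilibria. A game has the *DTFP property* if every DTFP converges, and similarly for CTFP. These are the definitions used by Ewerhart and Valkanova (2020), and the next lemma restates their sufficient conditions.

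**Lemma 1.** *If all edge games are reciprocal with factor $1$, or all with factor $-1$, then the network game has the DTFP and CTFP properties.*

**Proof.** With factor $1$, the weighted sum of the edge potentials, minus all costs, is an exact potential. With factor $-1$, each edge satisfies $A(s,r)+B(r,s)=a(s)+b(r)$. Subtract $b(r)$ from the row payoff and $a(s)$ from the column payoff. Ignoring isolated players, credit each player's cost to one of her neighbors. Best responses are unchanged and the network is now zero-sum. In both cases Lemma A.1 applies. □

## 3. Networks of a single game

A *$G$-network* is a network game on a bipartite graph in which every edge carries $G$, with the row players on one side and the column players on the other. There are no costs.

The *support game* of an equilibrium of $G$ is the restriction of $G$ to the strategies that the equilibrium uses. We call the equilibrium *regular* if all unused strategies are strictly inferior responses to it, and it is the only completely mixed equilibrium of its support game.

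**Proposition 1.** *Suppose $G$ has a regular equilibrium whose support game is not reciprocal, and let $\varepsilon>0$. Then there is a $G$-network on a complete bipartite graph, with all weights in $[1,1+\varepsilon]$, in which the beliefs of a CTFP, and eventually those of a DTFP, move along a closed polygon containing no Nash equilibrium. Best responses are unique at all but finitely many points of the polygon. If $G$ has rational payoffs, the same happens on some bipartite graph with unit weights.*

**Proof.** Let $(\mu,\nu)$ be the equilibrium, let $S$ and $S'$ now denote its supports, and put $T=T(S)$, $T'=T(S')$. Unused strategies are ignored until part (v).

If $y\in T'$ and $A(\cdot,y)=0$ on $T$, then $\nu$ can be moved in direction $y$ without destroying the equilibrium, so $y=0$. The same holds for $B$. Hence $|S|=|S'|$, and both $A$ and $B$ are nondegenerate pairings of $T$ and $T'$. By hypothesis they are linearly independent as functionals on $T\otimes T'$. In particular, $|S|\geq3$.

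For $s\in S$ and $r\in S'$, define $a_s\in T'$ and $b_r\in T$ by
$$A(x,a_s)=-x(s)\quad(x\in T),\qquad B(y,b_r)=-y(r)\quad(y\in T').\tag{1}$$
Thus, shifting the opponent's strategy by $a_s$ lowers the payoff of $s$ by one unit relative to all other strategies. The $a_s$ span $T'$ and sum to zero. We will use the following fact, and its analogue for $B$.

> (∗) If a bilinear form $H$ on $T\times T'$ satisfies $H(x,a_s)=0$ whenever $x(s)=0$, then $H$ is a multiple of $A$.

Indeed, $H(x,a_s)=-\rho_sx(s)$ for some numbers $\rho_s$. Summing over $s$ gives $\sum_s\rho_sx(s)=0$ for all $x\in T$, so the $\rho_s$ are equal.

The rest of the proof has six parts.

*(i) A static identity.* We claim that there are numbers $\gamma_s,\gamma'_r>0$, distributions $p_s,q_s,p'_r,q'_r$ with respective supports $S\setminus\{s\}$, $S$, $S'\setminus\{r\}$, $S'$, and tensors $Y,D\in T\otimes T'$ such that
$$\begin{aligned}
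\sum_s\gamma_s(q_s-\mu)\otimes a_s&=Y,&\sum_s\gamma_s(p_s-\mu)\otimes a_s&=Y+D,\\
\sum_r\gamma'_r\,b_r\otimes(q'_r-\nu)&=Y,&\sum_r\gamma'_r\,b_r\otimes(p'_r-\nu)&=Y-D.
\end{aligned}\tag{2}$$
It suffices to find a vanishing combination, with all coefficients strictly positive, of the pairs
$$\big((\delta_v-\mu)\otimes a_s,\ (\delta_u-\delta_v)\otimes a_s\big)\qquad(s,u,v\in S,\ u\ne s),$$
$$\big(-b_r\otimes(\delta_v-\nu),\ b_r\otimes(\delta_u-\delta_v)\big)\qquad(r,u,v\in S',\ u\neq r).$$
One then takes $\gamma_s$ to be the total coefficient of $s$, and $p_s,q_s$ to be the conditional distributions of $u,v$, and likewise for $r$.

Suppose there is no such combination. By Lemma A.2 there are bilinear forms $\Xi,H$, not both zero, such that the functional $(\Xi,H)$ is nonnegative on all these pairs. Define matrices
$$Q(u,s)=H(\delta_u-\mu,a_s),\qquad R(u,s)=\Xi(\delta_u-\mu,a_s),$$
$$Q'(u,r)=H(b_r,\delta_u-\nu),\qquad R'(u,r)=-\Xi(b_r,\delta_u-\nu).$$
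All four have zero row sums, and $\mu Q=\mu R=0$, $\nu Q'=\nu R'=0$. Nonnegativity reads
$$Q(u,s)+R(v,s)-Q(v,s)\ge0\qquad(u\neq s,\ v\in S),\tag{3}$$
and the same for the primed matrices. Averaging (3) over $v$ with weights $\mu$ gives $Q(u,s)\ge0$ for $u\ne s$. Taking $v=u$ gives $R(u,s)\geq0$. So all four matrices generate continuous-time Markov chains. None of these chains has transient states, because $\mu$ and $\nu$ have full support.

If $R=Q$ and $R'=Q'$, then $\Xi=H=-\Xi$, which is excluded. By symmetry, assume $R\ne Q$. A nonzero column $s$ of $R-Q$ has $\mu$-average zero, so it has a negative entry. By (3), $Q(u,s)>0$ for all $u\neq s$. Hence $Q$ is irreducible, the map $x\mapsto xQ$ is invertible on $T$, and $H$ is nondegenerate. It follows that $y\mapsto yQ'$ is invertible on $T'$, so $Q'$ is irreducible too.

Define operators $K$ on $T$ and $K'$ on $T'$ by
$$H(Kx,y)=\Xi(x,y)=-H(x,K'y).$$
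Since $-K'$ is the adjoint of $K$, we have $\operatorname{tr}K+\operatorname{tr}K'=0$. Also,
$$(Kx)Q=xR=\sum_{u\ne s}x(u)R(u,s)(\delta_s-\delta_u).$$
Therefore $\operatorname{tr}K=\sum_{u\neq s}R(u,s)\,\xi_{us}(u)$, where $\xi_{us}\in T$ solves $\xi_{us}Q=\delta_s-\delta_u$.

Let $E_u(v)$ be the expected time that the chain $Q$ needs to reach $u$ from $v$. Then $E_u(u)=0$ and $(QE_u)(v)=-1$ for $v\neq u$. Since $\mu Q=0$, this gives $QE_u=-\mathbf 1+\delta_u/\mu(u)$. Multiplying by $\xi_{us}$ yields $E_u(s)=\xi_{us}(u)/\mu(u)$. Thus
$$\operatorname{tr}K=\sum_{u\ne s}\mu(u)R(u,s)E_u(s).\tag{4}$$
This is nonnegative, and zero only if $R=0$. In the same way $\operatorname{tr}K'\geq0$. As the two traces sum to zero, $R=0$. Hence $\Xi=0$ and $R'=0$.

Now (3) says that the off-diagonal entries in each column of $Q$ are equal. Consequently $xQ=-\rho x$ on $T$ for some $\rho>0$, which by (1) means $H=\rho A$. Likewise $H$ is a positive multiple of $B$. This contradicts the independence of $A$ and $B$, and proves (2).

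*(ii) Scripts.* A *grid* is an increasing sequence $(t_k)_{k\in\mathbb Z}$ of positive rationals with $t_{k+N}=2t_k$, where $N\geq6$. *Step* $k$ is the interval $[t_{k-1},t_k)$. Indices are read modulo $N$, and $\theta_k=t_{k-1}/t_k$.

Let $\mathcal F$ be the space of functions $f$ on $(0,\infty)$ such that $f(2\tau)=f(\tau)$, and $\tau f(\tau)$ is continuous and affine on each step. It has a basis $h_1,\dots,h_N$, where $h_l(t_k)$ is one for $k=l$ and zero otherwise. The function $h_l$ is nonnegative, and positive exactly in the interior of the union of steps $l$ and $l+1$. The slope of $\tau f(\tau)$ on step $k$ is
$$(\nabla f)_k=\frac{f(t_k)-\theta_kf(t_{k-1})}{1-\theta_k}.\tag{5}$$
If all slopes vanish, then $\tau f(\tau)$ is constant, which forces $f=0$. So $\nabla:\mathcal F\to\mathbb R^N$ is a bijection.

A row *script* is a function $m:(0,\infty)\to S$ with $m(2\tau)=m(\tau)$ that takes a constant value $m_k$ on each step $k$. A player who follows $m$ generates the belief $\mu+\alpha_m(\tau)$, where
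$$\alpha_m(\tau)=\frac1\tau\int_0^\tau\delta_{m(\tau')}\,d\tau'-\mu.$$
Thus $\alpha_m\in\mathcal F\otimes T$ and $(\nabla\alpha_m)_k=\delta_{m_k}-\mu$. Column scripts $m'$ and their functions $\alpha_{m'}$ are defined in the same way. A script is *slow* if each $m_k$ equals $m_{k-1}$ or $m_{k+1}$.

> (∗∗) Let $U\subseteq S$. Suppose a linear functional on $\mathcal F\otimes T$ is nonnegative on $\alpha_m$ for all slow scripts with values in $U$, and zero for the constant ones among them. Then it vanishes on $\mathcal F\otimes T(U)$.

To see this, take $u,v\in U$ and an arc of two or three consecutive steps. Consider the script that plays $u$ on the arc and $v$ elsewhere, and the script with $u$ and $v$ exchanged. Both are slow, and their functions $\alpha$ have the same sum as those of the constant scripts $u$ and $v$. So the functional vanishes on both. Comparing two arcs that differ only in step $k$, it vanishes on the function with slope $\delta_u-\delta_v$ on step $k$ and slope zero elsewhere. These functions span $\mathcal F\otimes T(U)$.

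Call $(m,l,s)$ *admissible* if $s\notin\{m_l,m_{l+1}\}$, and similarly $(m',k,r)$. We seek coefficients on the admissible triples that satisfy the *balance equation*
$$\sum_{m,l,s}\omega(m,l,s)\;\alpha_m\otimes h_la_s=\sum_{m',k,r}\omega'(m',k,r)\;h_kb_r\otimes\alpha_{m'}.\tag{6}$$
Both sides are functions of two time variables with values in $T\otimes T'$.

*(iii) Solving the balance equation.* We show that, on a suitable grid, (6) has a solution that is strictly positive on all admissible triples.

Consider the tensors $\sum_s\gamma_s(\pi_s-\mu)\otimes a_s$. As the $\pi_s$ range over distributions with support $S$, these tensors form an open set $O$ containing $Y$. As they range over distributions with supports $S\setminus\{s\}$, the tensors form a set $O_0$ containing $Y+D$. By (1) and (∗), $O_0$ is relatively open in a hyperplane on which the functional $A$ is constant. For the column players we get in the same way an open set $O'\ni Y$, and a set $O_0'\ni Y-D$ that is relatively open in a hyperplane on which $B$ is constant. None of these sets depends on the grid.

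Put $\eta=(\ln2)/N$. Choose the $t_k$ so close to $2^{k/N}$ that $(1-\theta_k)/\eta\to1$ uniformly in $k$ as $N\to\infty$. Let $\psi$ be the $N$-periodic sequence with $\psi(0)=0$ that decreases linearly from $\psi(1)=1$ to $\psi(N-1)=-1$. Define $\Phi\in\mathcal F\otimes\mathcal F\otimes T\otimes T'$ by
$$\Phi(t_k,t_l)=Y+\eta\Psi_{kl},\qquad\Psi_{kl}=\psi(k-l)D.$$
Let $\nabla_1,\nabla_2$ denote (5) applied to the first and the second variable. Uniformly in $k$ and $l$,
$$(\nabla_1\Phi)_{kl}=\begin{cases}Y+D+o(1)&k\in\{l,l+1\},\\Y+o(1)&\text{otherwise,}\end{cases}\qquad
(\nabla_2\Phi)_{kl}=\begin{cases}Y-D+o(1)&l\in\{k,k+1\},\\Y+o(1)&\text{otherwise.}\end{cases}\tag{7}$$

We want the entries near $Y+D$ and $Y-D$ to lie exactly in the two hyperplanes. Because $\Psi_{ll}=0$, the entries $(\nabla_1\Phi)_{ll}$ and $(\nabla_1\Phi)_{l+1,l}$ involve only $\Psi_{l-1,l}$ and $\Psi_{l+1,l}$, respectively. Similarly, $(\nabla_2\Phi)_{kk}$ and $(\nabla_2\Phi)_{k,k+1}$ involve only $\Psi_{k,k-1}$ and $\Psi_{k,k+1}$. So for each tensor $\Psi_{l\pm1,l}$, one value of $A$ and one value of $B$ are prescribed, and both are already attained up to $o(1)$. Since $A$ and $B$ are independent, an $o(1)$ correction of these tensors attains them exactly. The correction preserves (7).

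Fix $N$ large. Then $(\nabla_1\Phi)_{kl}$ lies in $O_0$ for $k\in\{l,l+1\}$, and in $O$ otherwise. Write it accordingly as $\sum_s\gamma_s(\pi_{kls}-\mu)\otimes a_s$, and set
$$\omega(m,l,s)=\gamma_s\prod_{k=1}^N\pi_{kls}(m_k).$$
This is positive exactly on the admissible triples. For each $l$, the function $\sum_{m,s}\omega(m,l,s)\,\alpha_m\otimes a_s$ has the same slopes as $\Phi(\cdot,t_l)$, so the two are equal. Hence the left side of (6) equals $\Phi$. The same construction with $\nabla_2$, $O'$ and $O_0'$ makes the right side equal $\Phi$.

*(iv) Passing to slow scripts.* Refine the grid by adding the midpoints of all steps, and use the notation of part (ii) for the refined grid from now on. We claim that (6), restricted to slow scripts, has a solution that is strictly positive on all admissible triples.

Every old script is now slow. Every old basis function is a positive combination of the three new ones whose supports it contains. So part (iii) gives a nonnegative solution, in which every admissible triple with a constant script has a positive coefficient.

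Let $\Omega$ be a linear functional that is nonnegative on all the tensors $\alpha_m\otimes h_la_s$ and $-h_kb_r\otimes\alpha_{m'}$ belonging to admissible triples with slow scripts. Applied to the solution just described, $\Omega$ must vanish on the tensors with constant scripts. For fixed $l$ and $s$, use (∗∗) with $U=S\setminus\{s\}$. It shows that $\Omega(h_kx\otimes h_la_s)=0$ for all $k$ and all $x\in T$ with $x(s)=0$.

By (∗), each bilinear form $(x,y)\mapsto\Omega(h_kx\otimes h_ly)$ is then a multiple of $A$. By the same argument on the column side, it is a multiple of $B$. Hence $\Omega=0$, and Lemma A.2 proves the claim.

*(v) The network.* Take one row player for each slow row script and one column player for each slow column script. With the coefficients from part (iv), put
$$z_m=\sum_{l,s}\omega(m,l,s)h_la_s,\qquad z_{m'}=\sum_{k,r}\omega'(m',k,r)h_kb_r.$$
Choose bases, and let $X,X',Z,Z'$ be the matrices with rows $\alpha_m,\alpha_{m'},z_m,z_{m'}$. Equation (6) says that $X^\top Z=Z'^\top X'$.

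The $\mu$-weighted sum of the $\alpha_m$ over constant scripts is zero. By (∗∗) with $U=S$, the only functional that is nonnegative on all the $\alpha_m$ is therefore zero. So $X$ has a left inverse $P$, and by Lemma A.2 there is a strictly positive vector $d$ with $d^\top X=0$. Define $P'$ and $d'$ likewise, and put
$$W=ZP'+P^\top Z'^\top-P^\top X^\top ZP'+C\,d\,d'^\top.$$
For large $C$, all entries $w_{mm'}$ of $W$ are positive. Direct multiplication gives $WX'=Z$ and $W^\top X=Z'$, that is,
$$\sum_{m'}w_{mm'}\alpha_{m'}=z_m,\qquad\sum_mw_{mm'}\alpha_m=z_{m'}.$$

Use $W$ as the weights, and let all players follow their scripts. By (1), the payoff of $s\in S$ to player $m$ against the beliefs at time $\tau$ is a term independent of $s$, minus the penalty
$$\sum_{l:\ s\notin\{m_l,m_{l+1}\}}\omega(m,l,s)\,h_l(\tau).$$
The penalty of $m(\tau)$ is zero. At time $t_l$, every strategy other than $m_l$ and $m_{l+1}$ has a positive penalty. In the interior of step $k$, every $s\neq m_k$ has a positive penalty, because the script is slow.

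As $C\to\infty$, the weighted average of the beliefs about any row player's neighbors tends to $\nu$, uniformly in time. So for large $C$, the strategies outside $S$ are strictly inferior at all times. All of this applies to column players as well. Hence the scripts form a CTFP, with unique best responses off the grid.

The beliefs are the same at $\tau$ and $2\tau$ and move along a straight line during each step, so they trace a closed polygon. Some slow script uses three strategies. The belief about that player always gives positive weight to all three, while she never has more than two pure best responses. So no point of the polygon is an equilibrium.

*(vi) Discrete time and weights.* Rescale time so that $t_k$ is an integer for all $k\geq0$. Let player $m$ choose $m(t+t_0)$ at stages $t<t_0$, and $m(t)$ at stages $t\ge t_0$. Each script has the same integral over $[0,t_0)$ as over $[t_0,2t_0)$. From stage $t_0$ on, the discrete beliefs therefore coincide with the continuous ones, and we have a DTFP.

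To make the weights nearly equal, replace each player $m$ by $n_m$ copies who follow the same script, do the same for column players, and use the weights $w_{mm'}/(n_mn_{m'})$. This only rescales each player's payoffs against the beliefs. Take the $n_m$ nearly proportional to $d$, the $n_{m'}$ nearly proportional to $d'$, and $C$ large. After a common normalization, all weights lie in $[1,1+\varepsilon]$.

If $G$ is rational, the linear systems for $\omega,\omega',d,d'$ have rational data, hence strictly positive rational solutions. So $W$ may be taken rational and then scaled to be integral. Replace each player by $\max w_{mm'}$ copies, and join the copies of $m$ and $m'$ by a $w_{mm'}$-regular bipartite graph with unit weights. Each copy faces the same payoffs as the original player. □

The two classical cases obstruct the construction at different places. A weighted potential supplies the dual certificate in part (i). In a strategically zero-sum game part (i) goes through, but the two values prescribed in part (iii) are incompatible. Nothing else obstructs it.

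**Corollary 1.** *(i) Let $G$ have exactly one completely mixed equilibrium. Then all $G$-networks have the DTFP property, or equivalently all have the CTFP property, if and only if $G$ is strategically zero-sum or a weighted potential game. If $G$ is symmetric, the same holds when arbitrary graphs are allowed.*

*(ii) Outside a Lebesgue null set of two-person games of any given size, every game with an equilibrium in which a player uses at least three strategies has a network with neither property.*

**Proof.** (i) Necessity is Proposition 1. If $G$ is reciprocal with factor $\kappa$, divide the column players' payoffs by $|\kappa|$ and apply Lemma 1. For a symmetric game one can take $\kappa=\pm1$, so Lemma 1 applies on every graph.

(ii) In almost every game all equilibria are regular (Lemma A.3). Reciprocity of a subgame with at least three strategies per player forces nontrivial polynomial equations on the payoffs, so it also fails almost everywhere. □

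For instance, the pure coordination game $A=\operatorname{diag}(1,1,1)$, $B=\operatorname{diag}(1,1,2)$ has a Shapley polygon on some unweighted graph.

## 4. Networks with private costs

### 4.1. Three classes of families

Fix a finite strategy set $S$ and put $T=T(S)$. Let $\Gamma$ be any nonempty family of games on $S\times S$. Either endpoint of an edge may take either role, so we assume that $(A,B)\in\Gamma$ implies $(B,A)\in\Gamma$. A *$\Gamma$-network* is a network game with edge games from $\Gamma$, and with arbitrary graph, weights and costs.

A *switch* is a vector $e=\delta_s-\delta_{s'}$ with $s\ne s'$. It is *receptive* if $A(e,\cdot)\neq0$ on $T$ for some game in $\Gamma$, and *influential* if $A(\cdot,e)\ne0$ on $T$ for some game in $\Gamma$. It is *active* if it is both. Given a linear order on $S$, the switch is *upward* if $s>s'$. Functions on $S$ are extended linearly.

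**Definition 2.** The family $\Gamma$ is

- *exact* if all its games are reciprocal with the same factor $\sigma\in\{1,-1\}$;
- *scalar* if there are $\sigma\in\{1,-1\}$ and $p,q:S\to\mathbb R$, with $p(e)q(e)\geq0$ for all switches, such that each game satisfies $A(x,y)=\beta p(x)q(y)$ and $B(y,x)=\sigma\beta p(y)q(x)$ on $T\times T$, for some real $\beta$ depending on the game;
- *complementary* if, for some linear order on $S$, we have $A(e,f)\geq0$ for all games and all upward active switches $e,f$.

A scalar family is *strictly scalar* if $p$ and $q$ can be chosen to vanish on the same switches.

In a scalar family, a strategy emits a spillover $q(s)$ and absorbs spillovers at rate $p(s)$, and the two move together. Such games need not be reciprocal. When all switches are active, complementarity is the usual condition of increasing differences.

### 4.2. Traps

In a *binary network*, each player chooses $x_i\in\{-1,1\}$, and mixed strategies are identified with their means. The payoff advantage of $1$ over $-1$ is an affine function $D_i(x)$ of the other players' strategies. We say that $\Gamma$ *realizes* a binary network if some $\Gamma$-network reduces to it after deleting strictly dominated strategies and rescaling each player's payoffs by a positive constant.

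An *improvement sequence* is an infinite sequence of pure profiles in which $x_i(t+1)\ne x_i(t)$ implies $x_i(t+1)D_i(x(t))\geq0$. Any number of players, possibly none, may move at each stage.

**Definition 3.** A binary network is a *trap* if:

- (a) no $D_i$ vanishes at a pure profile;
- (b) for every improvement sequence, the convex hull of the profiles visited infinitely often contains no Nash equilibrium;
- (c) there is a cycle of pure profiles, in the course of which every player moves, such that at each profile exactly one player wants to move, and her move leads to the next profile.

**Lemma 2.** *Suppose a network game reduces to a trap. Then there is $\delta>0$ such that all accumulation points of the beliefs of all DTFPs are at distance at least $\delta$ from the equilibrium set. This remains true under small perturbations of payoffs, weights and costs. Moreover, some CTFP does not converge.*

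**Proof.** From stage $t^*$ on, dominated strategies are not played, and the cumulative advantage of player $i$ changes at stage $t$ by a fixed positive multiple of $D_i(y(t))$. If she moves from $-1$ to $1$, it has passed from a nonpositive to a nonnegative value, so $D_i(y(t))\ge0$. The opposite move is symmetric. The tail of a DTFP is thus an improvement sequence, as in the improvement principle of Monderer and Sela (1997).

Accumulation points of the beliefs lie in one of the finitely many convex hulls in (b), which gives $\delta$. Small perturbations preserve strict dominance and, by (a), the set of improvement sequences. The claim on perturbations follows from upper hemicontinuity of the equilibrium correspondence.

For the CTFP, play one profile of the cycle in (c) on $[0,1)$. The next profile is the best response at time $1$. While a profile of the cycle is played, the cumulative advantage of the current strategy increases for everyone except the player who wants to move. When hers reaches zero, pass to the next profile. Beliefs stay in the convex hull of the cycle, which by (b) contains no equilibrium. The switching times cannot accumulate, since all cumulative advantages would vanish at the limit and the belief would be an equilibrium. □

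Two traps suffice for our purposes. They are verified in Appendix B.

**Example 1** *(Twisted ring).* Let $n\geq6$, and put $x_0=-x_n$ and $x_{n+1}=-x_1$. Let
$$D_i(x)=F_ix_{i-1}+R_ix_{i+1}+b_i\qquad(i=1,\dots,n),$$
where $|R_i|<F_i$ for all $i$ and $|R_i|\le F_i/(8n)$ for $i\leq4$. Then the $b_i$ can be chosen so that the network is a trap. Its *double cover* is the ring of $2n$ players given by the same formula, with indices modulo $2n$ and $(F_{i+n},R_{i+n},b_{i+n})=(F_i,R_i,-b_i)$.

**Example 2** *(Hexagon with a chord).* The following network is a trap:
$$\begin{aligned}
D_1&=20x_2-20x_4-x_6,&D_2&=20x_1+2x_3-16,&D_3&=2x_2-x_4,\\
D_4&=20x_5+20x_1+x_3,&D_5&=20x_4+2x_6-16,&D_6&=2x_5+x_1.
\end{aligned}$$
Edges within $\{1,2,3\}$ and within $\{4,5,6\}$ have factor $1$. Edges between the two groups have factor $-1$.

**Lemma 3.** *If $\Gamma$ is neither exact nor scalar, then it realizes a trap, or the double cover of a trap from Example 1. If, in addition, $\Gamma$ is not complementary, then it realizes a trap.*

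**Proof.** See Appendix C. □

### 4.3. The fictitious-play property

**Proposition 2.** *The following are equivalent: (i) every $\Gamma$-network has the DTFP property; (ii) every $\Gamma$-network has the CTFP property; (iii) $\Gamma$ is exact or strictly scalar.*

**Proof.** *Sufficiency.* Exact families are covered by Lemma 1. For strictly scalar families we use a change of variables of the kind found in Hopfield (1984) and Dubey et al. (2006).

Up to terms independent of $s$, player $i$'s payoff from $s$ against a mixed profile $(\mu_j)$ is
$$p(s)h_i-\hat c_i(s),\qquad h_i=\sum_jM_{ij}\,q(\mu_j).$$
Here $M_{ji}=\sigma M_{ij}$, and $\hat c_i$ differs from $c_i$ by a fixed function. The value of $p$ at an optimal strategy is a nondecreasing step function of $h\in\mathbb R$. Hence so is the value of $q$. Let $\Lambda_i$ be an antiderivative of the latter. It is convex, and $q(s)\in\partial\Lambda_i(h)$ whenever $s$ is optimal at $h$.

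Define a surrogate game with payoffs $q(s)h_i-\tilde c_i(s)$. If $s$ is optimal at some $h$, let $\tilde c_i(s)=\max_h\{q(s)h-\Lambda_i(h)\}$. Give all other strategies prohibitive costs. The surrogate best responses at $h$ are then the strategies that are optimal somewhere and satisfy $q(s)\in\partial\Lambda_i(h)$. They include the original best responses.

Conversely, let $s$ be a surrogate best response at $h$, and optimal at $h'$. Strictly between $h$ and $h'$, optimal strategies have the $q$-value of $s$. By strictness they also have its $p$-value. So the maximal payoff has slope $p(s)$ between these points, and $s$ is optimal at $h$. The two games therefore have the same best responses, and Lemma 1 applies to the surrogate.

*Necessity.* Suppose $\Gamma$ is neither exact nor scalar. If it realizes a trap, use Lemma 2. Otherwise it realizes a double cover, by Lemma 3. Setting $x_{i+n}=-x_i$ turns each fictitious play of the twisted ring into one of the cover. A profile of this form is an equilibrium of the cover only if its first half is an equilibrium of the ring. So both properties fail.

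Suppose finally that $\Gamma$ is scalar, but neither exact nor strictly scalar. Then there is a game with $\beta\neq0$, a switch $f$ with $p(f)q(f)\neq0$, and a switch $e$ at which exactly one of $p,q$ vanishes. Exactly one of $A(e,f)$ and $B(f,e)$ is zero. Using costs to confine two neighbors to these switches, we realize $D_1=x_2$, $D_2=0$.

As in Monderer and Sela (1996), the indifferent player can now prevent convergence. Let her play $1$ until the beliefs are close to $(1,1)$, at time $t$ say, and then $-1$ until time $3t$. Player 1 follows at about time $2t$, so the beliefs come close to $(\frac13,-\frac13)$. Repeating this with increasing accuracy produces an accumulation point that is not an equilibrium, in either discrete or continuous time. □

## 5. Failure from every initial history

A game may lack the fictitious-play property and still be learnable from a favorable start. The next result identifies the families for which even this fails on an open set of costs.

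**Proposition 3.** *(i) If $\Gamma$ is exact or scalar, then for any graph, weights and edge games, and almost all costs, every DTFP converges.*

*(ii) If $\Gamma$ is complementary, then every $\Gamma$-network has a convergent DTFP with $t^*=1$.*

*(iii) In all other cases, there is a $\Gamma$-network in which the beliefs of every DTFP eventually stay a fixed positive distance away from all Nash equilibria. This persists under small perturbations of payoffs, weights and costs.*

**Proof.** (i) Only the scalar case needs an argument. For almost all costs, each player has at most one strategy with a given value of $p$ that is ever optimal. The surrogate in the proof of Proposition 2 is then well defined, and its best responses include the original ones. So every accumulation point of a DTFP is a surrogate equilibrium.

At such an equilibrium put $v_i=q(\mu_i)$, and let $J=\{i:v_i\notin q(S)\}$. For $i\in J$, the function $\Lambda_i$ has a kink at $h_i$. Hence $(Mv)_i=\hat c_i(e_i)/p(e_i)$ for some switch $e_i$ with $p(e_i)\ne0$. There are finitely many choices of $J$, of these switches, and of the $v_i$ outside $J$. For each choice, the resulting linear system for $v_J$ has one solution if $M_{JJ}$ is nonsingular. If $M_{JJ}$ is singular, it has none for almost all costs.

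Thus only finitely many vectors $v$ occur. Successive beliefs differ by $O(1/t)$, so $v$ converges along the DTFP, and so do all payoff differences against the beliefs. Eventually only strategies that are optimal in the limit are played. Every accumulation point is therefore an equilibrium.

(ii) We adapt the monotone iteration of Topkis (1979). Call two strategies equivalent if the switch between them is not receptive. Their payoff difference then does not depend on the other players. Let $S_i$ contain one best strategy of player $i$ from each equivalence class. Every switch within $S_i$ is either active or not influential. Let player $i$ start at the lowest element of $S_i$, choose best responses in $S_i$, and move only for a strict gain.

We show by induction that no active downward switch occurs. The first move cannot be downward. Suppose that none has occurred up to stage $t$. For each game, each upward active $e$ and each player $j$, the sequence $A(e,y_j(t'))$, $t'\le t$, is nondecreasing. So are its running averages. A current best response therefore cannot be overtaken by a lower strategy from which it differs by an active switch.

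By Lemma C.1, each upward active switch strictly raises one of the quantities $A(e,y_j)$, and no move lowers any of them. Hence there are only finitely many active switches. Later moves are not influential, so payoff differences against the beliefs converge. We conclude as in part (i).

(iii) Combine Lemmas 2 and 3. □

For example, consider rock-paper-scissors with gain $a>0$ and loss $b>0$, where $a\ne b$. Let $e$ be rock minus paper, and $f$ paper minus scissors. Then $A(e,e)^2>0$, while $A(e,f)A(f,e)=-(a+2b)(2a+b)<0$. Products of both signs are impossible in each class of Definition 2, so part (iii) applies, however close $a$ is to $b$.

In the model of Ewerhart and Valkanova (2020), a player's strategy set may be any nonempty set of tuples of bilateral strategies, one for each neighbor. In that model only the two exact classes survive.

**Corollary 2.** *Let $\Gamma$ be any family of finite two-person games, and allow weights, costs and arbitrary sets of multilateral strategies. If all games in $\Gamma$ are reciprocal with factor $1$, or all with factor $-1$, then every fictitious play converges in every network. Otherwise there is a network in which no DTFP converges.*

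**Proof.** The first claim follows from Lemma 1. For the second, let $\Gamma_2$ consist of all two-by-two subgames of games in $\Gamma$, with all labelings of strategies and roles. Each $\Gamma_2$-network is a network of the permitted kind, with two multilateral strategies per player. By assumption, $\Gamma_2$ is not exact. With two strategies, a scalar family is exact. Relabeling one player's strategies reverses the sign of $A(e,e)$, so $\Gamma_2$ is not complementary either. Now apply Proposition 3(iii). □

## 6. Concluding remarks

Zero-sum games and potential games are usually presented as two cases in which a Lyapunov function happens to be available. Corollary 1 shows that, among games with a unique completely mixed equilibrium, they are the only ones that fictitious play learns regardless of who meets whom. The negative results also hold under joint beliefs, because best responses in a network game depend only on marginals (Ewerhart and Valkanova, 2020, Section 6).

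Three limitations should be noted. First, the networks in Proposition 1 are large, and we do not claim that their polygons are attracting. Robust failure is established only in the model with costs. Second, without costs and without a unique completely mixed equilibrium, Proposition 1 gives a necessary condition only. Third, Propositions 2 and 3 let any two players interact in either role, and a fixed assignment of roles may admit further convergent classes.

## Appendix A. Results from the literature used in the proofs

**Lemma A.1.** *Zero-sum network games have the CTFP and DTFP properties (Ewerhart and Valkanova, 2020, Propositions 1 and 5). So do finite exact potential games (Harris, 1998, Theorem 24; Monderer and Shapley, 1996b, Theorem A; for arbitrary $t^*$, see Ewerhart and Valkanova, 2020, footnote 40).*

**Lemma A.2** (Stiemke, 1915). *Given finitely many vectors in a finite-dimensional real vector space, either some combination of them with all coefficients strictly positive is zero, or some linear functional is nonnegative on all of them and positive on at least one.*

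**Lemma A.3** (Harsanyi, 1973). *In almost every finite game of a given size, there are finitely many equilibria, and at each of them all unused strategies are strictly inferior.*

The completely mixed equilibria of a two-person game form a convex set. For two players, Lemma A.3 therefore gives regularity in the sense of Section 3.

## Appendix B. Details on Examples 1 and 2

**Details on Example 1.** Define a mixed profile $\xi$ with $\xi_2=0$ and $|\xi_i|=1-1/(2n)$ for $i\neq2$, choosing the signs as follows. Take $\xi_4,\xi_5>0$. For $i=5,\dots,n$ in turn, choose the sign of $\xi_{i+1}$ so that $R_i\xi_{i+1}\xi_{i-1}\le0$. The last choice determines $\xi_1=-\xi_{n+1}$. Finally, let $\xi_3=\xi_1$. Put $b_i=-F_i\xi_{i-1}-R_i\xi_{i+1}$.

For $i\geq5$ we have $|b_i|=(1-\frac1{2n})(F_i-|R_i|)$. For $i\le4$ we have $|b_i|+|R_i|\le(1-\frac1{2n}+\frac1{4n})F_i$. In both cases $|b_i|+|R_i|<F_i$. So whenever $x_{i-1}$ is pure, player $i$ strictly prefers to copy it. This gives (a).

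In equilibrium, one pure strategy would be copied around the ring, contradicting $x_0=-x_n$. So all players are indifferent, and $v=x-\xi$ satisfies $F_iv_{i-1}=-R_iv_{i+1}$ for all $i$. Considering a coordinate of largest modulus gives $v=0$. Thus $\xi$ is the only equilibrium.

Let $k(x)$ be the number of $i\in\{1,\dots,n\}$ with $x_i\neq x_{i-1}$. This is a sign-change count of the type used by Mallet-Paret and Smith (1990). The profiles with $k=1$ form the cycle required in (c). Extend profiles to $\mathbb Z$ by $x_{i+n}=-x_i$. One stage of an improvement sequence replaces $x_i$ by $x_{\phi(i)}$, where $\phi(i)\in\{i-1,i\}$ and $\phi(i+n)=\phi(i)+n$. Since $\phi$ is nondecreasing, $k$ cannot increase. So all profiles visited infinitely often have the same value of $k$.

Consider any distribution on pure profiles with mean $\xi$. The probability that $x_i\ne\operatorname{sign}\xi_i$ for some $i\neq2$ is at most $(n-1)/(4n)<1/4$. Since $x_2$ takes each value with probability $1/2$, both profiles that agree with $\operatorname{sign}\xi$ outside player 2 have positive probability. Because $\xi_1=\xi_3$, their values of $k$ differ. This proves (b).

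**Details on Example 2.** Property (a) is immediate. Players 2, 3, 5 and 6 strictly prefer to copy a pure predecessor. We first find the equilibria. Below, $s\in\{-1,1\}$.

If $x_1=s$, then $x_2=x_3=s$, so $sD_4\geq1$ and $x_4=x_5=x_6=s$. But then $D_1=-s$, a contradiction. If $x_4=s$, then $x_5=x_6=s$ and $sD_1\le-1$, so player 1 would be pure. Hence players 1 and 4 mix, and $D_1=D_4=0$.

If $x_2=s$, then $x_3=s$, and $D_1=0$ gives $sx_4\ge19/20$. This forces $x_5=s$ and $sD_4\geq1$, a contradiction. If $x_5=s$, then $D_4=0$ gives $sx_1\le-19/20$, so player 2 would be pure. Hence $D_2=D_5=0$.

It follows that $x_1,x_4\in[0.7,0.9]$, and then that $x_2\geq0.65$ and $x_5\leq-0.65$. So $x_3=1$ and $x_6=-1$. The only equilibrium is
$$\xi=(0.7,\ 0.85,\ 1,\ 0.9,\ -0.75,\ -1).$$

Let $\mathcal C$ be the set of the twelve pure profiles $(x_1,\dots,x_6)$ with at most one change of sign. At a pure profile, player 4 prefers the majority value among $x_1,x_3,x_5$, which on $\mathcal C$ is $x_3$. Player 1 prefers $-x_6$ unless $x_2=x_6\neq x_4$, which does not occur on $\mathcal C$. So on $\mathcal C$ everyone prefers to copy her predecessor, with $x_0=-x_6$. Hence $\mathcal C$ is a cycle as in (c), and no improvement sequence leaves it.

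Any distribution with mean $\xi$ gives the profile $(1,1,1,1,-1,-1)\in\mathcal C$ probability at least $1-\sum_i(1-|\xi_i|)/2=0.6$. A sequence violating (b) would thus enter $\mathcal C$, and $\xi$ would lie in the convex hull of $\mathcal C$. But every profile in $\mathcal C$ with $x_3=1$ and $x_6=-1$ has $x_1=1$, whereas $\xi_1<1$. This proves (b).

## Appendix C. Proof of Lemma 3

Two nonconstant functions on $S$ always separate a common pair of strategies. Indeed, if the first separates $s$ from $s'$, it separates every strategy from $s$ or from $s'$. If the second separated none of these pairs, it would be constant.

A *walk* is a sequence $e_0,\dots,e_n$ of active switches, together with games $(A_k,B_k)\in\Gamma$ such that $\varphi_k=A_k(e_k,e_{k-1})>0$. Put $\varphi'_k=B_k(e_{k-1},e_k)$. The *damping* of the walk is $\prod_k|\varphi'_k|/\varphi_k$. The walk is *closed* if $e_n=\pm e_0$, and *twisted* if $e_n=-e_0$. Negating all its switches gives a walk with the same damping.

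**Lemma C.1.** *For any family $\Gamma$ and active switches $e,f$, there is a walk of length two from $e$ to $f$ or to $-f$.*

**Proof.** For suitable games, $s\mapsto A(\delta_s,e)$ and $s\mapsto\tilde A(f,\delta_s)$ are nonconstant. A switch on which both functions are nonzero is active. With the right signs, it serves as the middle term. □

**Proof of Lemma 3.** Since $\Gamma$ is not exact, $A(x,y)\ne0$ for some game and some $x,y\in T$. Applying the opening remark to $A(\cdot,y)$ and $A(x,\cdot)$ shows that active switches exist.

To realize a binary network, assign to player $i$ a switch $e_i=\delta_s-\delta_{s'}$. Label $s$ by $1$ and $s'$ by $-1$, and make her other strategies prohibitively costly. An edge $\{i,j\}$ with weight $w$ and game $(A,B)$ then contributes $\frac w2A(e_i,e_j)x_j$ to $D_i$ and $\frac w2B(e_j,e_i)x_i$ to $D_j$, up to constants. The constant terms can be set freely through the costs.

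*(i) Some closed walk has damping below one.* Let it start at $e_0$. By repeating it, negated where necessary, we get untwisted closed walks of arbitrarily large length $n$ whose damping is exponentially small in $n$. If some twisted walk starts at $e_0$, appending it gives twisted walks with the same property.

Put $\rho_i=1/(8n)$ for $i\leq4$ and $\rho_i=1-1/n$ otherwise. For large $n$, the damping is below $\prod_i\rho_i$. Choose $d_i>0$ with $d_i\geq|\varphi'_i|/\varphi_i$ and $\prod_id_i=\prod_i\rho_i$. Then the cyclic recursion $F_{i+1}=\rho_iF_i/d_{i+1}$ has a positive solution. Assign $e_i$ to player $i$, and give the edge from $i-1$ to $i$ the $i$-th game and the weight $2F_i/\varphi_i$. The coefficient of $x_{i-1}$ in $D_i$ is $F_i$. That of $x_{i+1}$ is $R_i=F_{i+1}\varphi'_{i+1}/\varphi_{i+1}$, so $|R_i|\le\rho_iF_i$. A twisted walk thus realizes Example 1. An untwisted walk, traversed twice, realizes its double cover.

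It remains to show that $\Gamma$ is complementary if no twisted walk starts at $e_0$. Let $E^+$ be the set of switches reachable from $e_0$. By Lemma C.1, it contains $f$ or $-f$ for each active $f$. It cannot contain both, as otherwise it would contain $-e_0$. For $e,f\in E^+$ we have $A(e,f)\geq0$, since otherwise $-e\in E^+$. Each $e\in E^+$ has $A(e,f)>0$ for some game and some $f\in E^+$, so no nonempty sum of members of $E^+$ is zero. Hence $E^+$ is an acyclic relation on $S$. Any linear order extending it makes $\Gamma$ complementary.

*(ii) All closed walks have damping at least one.* Every walk extends to a closed walk, so no $\varphi'_k$ vanishes. After adjusting signs, each closed walk can then be reversed, which inverts its damping. So all closed walks have damping one. As in Kolmogorov's criterion for reversibility, the damping of a walk from a fixed switch to $\pm e$ depends only on $\pm e$. Writing it as $1/\lambda_e$, we obtain
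$$|A(e,f)|/\lambda_e=|B(f,e)|/\lambda_f\tag{8}$$
for all games and all active $e,f$.

Call active switches $e,f$ *aligned* if $A(e,f)B(f,e)>0$ for some game, and *opposed* if this product is negative for some game. Suppose there are active $e_1,\dots,e_4$, not necessarily distinct, such that $e_1,e_2$ are aligned, $e_2,e_3$ are opposed, and $e_3,e_4$ are aligned. Choose their signs so that they form a walk with the corresponding games. Assign $e_2,e_1,e_2,e_3,e_4,e_3$ to players $1,\dots,6$, and divide each player's payoffs by the $\lambda$ of her switch. By (8), the two coefficients on each edge have equal modulus. Suitable weights realize Example 2.

*(iii) The remaining case.* Suppose (8) holds and there is no such quadruple. We show that $\Gamma$ is exact or scalar, contrary to hypothesis.

Let $\mathcal P$ be the set of active switches that are aligned with some active switch, and let $\mathcal Z$ consist of the other active switches. No two members of $\mathcal P$ are opposed. Put $\hat e=e/\lambda_e$. For all games and all active $e,f$,
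$$A(\hat e,f)=\begin{cases}B(\hat f,e)&\text{if }e,f\in\mathcal P,\\-B(\hat f,e)&\text{otherwise.}\end{cases}\tag{9}$$
Let $V_1$ be the quotient of $T$ by the common left kernel of the forms $A$, and $V_2$ the quotient by their common right kernel. Both are nonzero. A switch is active exactly when it is nonzero in both.

Either $\mathcal P$ spans $V_1$ or $\mathcal Z$ spans $V_2$. Otherwise there would be a nonzero functional on $V_1$ vanishing on $\mathcal P$, and one on $V_2$ vanishing on $\mathcal Z$. By the opening remark, both would be nonzero on some switch. That switch would be active and yet in neither set. The argument works for any partition of the active switches, so the active switches span both $V_1$ and $V_2$.

Suppose $\mathcal Z$ spans $V_2$, and let $e\in\mathcal P$. Write $e=\sum_k\gamma_ke_k$ in $V_2$ with $e_k\in\mathcal Z$. Testing (9) against all $f\in\mathcal Z$ gives $\hat e=\sum_k\gamma_k\hat e_k$ in $V_1$. Then $A(\hat e,f)=-B(\hat f,e)$ for every active $f$, so $e$ is aligned with nothing. Hence $\mathcal P$ is empty.

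Suppose instead that $\mathcal P$ spans $V_1$, and let $e\in\mathcal Z$. Write $\hat e=\sum_k\gamma_k\hat e_k$ in $V_1$ with $e_k\in\mathcal P$. Testing (9) against all $f\in\mathcal P$ gives $e=-\sum_k\gamma_ke_k$ in $V_2$. Then $A(\hat e,f)=B(\hat f,e)$ for $f\in\mathcal Z$. Together with (9), this gives
$$A(e,f)=0\quad\text{for all games and all }e,f\in\mathcal Z.\tag{10}$$
In this second case, reverse the sign of $\lambda_e$ for each $e\in\mathcal Z$.

In either case we now have $A(\hat e,f)=\sigma B(\hat f,e)$ for all games and all active $e,f$, with a single sign $\sigma$. Consequently $\sum_e\gamma_ee=0$ in $V_2$ if and only if $\sum_e\gamma_e\hat e=0$ in $V_1$. So $e\mapsto\hat e$ extends to an isomorphism $L:V_2\to V_1$, and
$$A(Lx,y)=\sigma B(Ly,x)\qquad(x,y\in T).\tag{11}$$

If $\dim V_1=1$, take a linear coordinate $p$ on $V_1$ and let $q=p\circ L$. By (11), each game has the form required of a scalar family. For a game with $\beta\ne0$, we have $A(e,e)\neq0$ for every active $e$. By (10), no sign of any $\lambda_e$ was therefore reversed. Hence $p(e)q(e)=p(e)^2/\lambda_e>0$ for active $e$, and $p(e)q(e)=0$ otherwise. Thus $\Gamma$ is scalar.

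If $\dim V_1\geq2$, view the strategies as points of an affine space over $V_1$. For each receptive $e$, the vector $Le$ is a multiple of $e$ in $V_1$, namely zero if $e$ is not influential. The three switches of a noncollinear triple sum to zero and are pairwise independent, so they have the same multiplier. Fix such a triple, with multiplier $\rho$. Every other strategy forms a noncollinear triple with two of its members. It follows that $Lx=\rho x$ for all $x\in T$, and $\rho\neq0$. By (11), $\Gamma$ is exact. □
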